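# Does Mean Pooling Erase Text at Finite Precision? Robust Independence of Token States in Smoothed Rotary Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized mean pooling is generically injective in exact arithmetic, but can its outputs be told apart after rounding? We study Llama-style Transformers of width $d$ whose weights are an arbitrary checkpoint plus Gaussian noise. We assume a reserved start token, sufficiently many rotary frequencies and $d/\mathrm{polylog}\,d$ key/value groups. Depth, head dimension, weight norms, early attention logits and the inverse noise level are assumed polylogarithmic. With high probability, every collection of $m$ end-delimited texts with at most $d/\mathrm{polylog}\,d$ tokens in total then has linearly independent contextual states, with smallest singular value $\exp(-\mathrm{polylog}\,d)$, provided the depth exceeds $\log_2 m$. In this regime, averaging over positions, and even over documents, preserves the text at polylogarithmic precision. The token budget is optimal up to polylogarithmic factors. At bounded depth and logarithmic logits, all distinct texts within the budget have mean-pooled embeddings at distance $d^{-O(1)}$ or more. The results are asymptotic and provide no efficient inversion algorithm.

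## 1 Introduction

Text embeddings often reveal their inputs (Morris et al., 2023), although a pooled embedding is only an average of token states. Anonymous (2027) showed that normalized mean pooling is injective for almost every parameter of several rotary Transformer families, at fixed length and in exact arithmetic. Their attack recovers many eight-token inputs but no tested 32-token input. We ask the question that lies between these two findings: how much text survives averaging when the average is known only to limited precision?

Generic injectivity cannot answer it, because one exact real number can encode any text. The recovery criterion of Anonymous (2027, Section 3.3) assumes a separation margin, which their theorem does not provide. Sampling cannot provide one either, since there are exponentially many competing texts.

Pooling adds a further difficulty. Token states can be far apart while their averages nearly coincide. Moreover, the final normalization rescales each state by a factor that depends on all the weights, so the coefficients of the average cannot be treated as fixed. We therefore bound *every* linear combination of states from below.

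**Contributions.** All results concern Gaussian-perturbed checkpoints under the start-token, frequency and boundedness assumptions of Section 3.1. The rates below refer to the standard scaling defined there.

1. **Robust linear independence:** the states of any $m$ end-delimited texts with at most $d/\mathrm{polylog}\,d$ tokens in total are quantitatively independent at depth above $\log_2m$ (Theorem 1). Both causal and bidirectional attention are covered.
2. **Finite-precision injectivity:** within that budget, a mean-pooled vector rounded to polylogarithmically many bits per coordinate determines its text, across lengths and with public prompts (Corollary 2). Under the conditions of Theorem 1, a centroid determines all its documents (Corollary 3).
3. **An exact rate:** with a perturbed linear output head, the precision needed to identify a typical candidate equals the counting bound up to an additive polylogarithmic term (Corollary 4).

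## 2 Related Work

**Injective representations.** Nikolaou et al. (2026) prove almost-sure injectivity of last-token states. Von Strauss (2025) relates quantization to the minimum margin and estimates margins on sampled prompts. Amir et al. (2023) prove injectivity of neural moments of multisets. Our closest predecessor is Anonymous (2027), from which we take the observation map and the idea of addressing positions through rotary embeddings, or RoPE (Su et al., 2024). That work uses one frequency and large logits at a constructed parameter. We need a separating mechanism near an arbitrary checkpoint, and obtain it by combining many frequencies. None of these works proves a lower bound on the margin.

**Collapse and capacity.** Attention can drive token states towards rank one (Dong et al., 2021), and distinct long inputs can become numerically indistinguishable (Barbero et al., 2024). Meyer et al. (2026) derive finite-precision limits by counting. Theorem 1 bounds collapse from the other side, uniformly over inputs. Independence conditions also appear in analyses of attention's memorization capacity (Mahdavi et al., 2024) and tangent kernel (Barboni et al., 2026).

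**Proof techniques.** Our perturbation model follows smoothed analysis (Spielman & Teng, 2004), which Bhaskara et al. (2014) applied to robust independence of tensor products. Combining small-ball bounds with nets is standard (Litvak et al., 2005). We also use four known ideas:

- perturbation of Fourier bases (Duffin & Eachus, 1942);
- differential operators that annihilate ridge functions (Diaconis & Shahshahani, 1984);
- sublevel estimates from large derivatives (Carbery et al., 1999);
- reading position from attention to a start token (Kazemnejad et al., 2023).

The final halving argument adapts the partial identifiers of Wigderson & Yehudayoff (2012).

## 3 Observation Model and State Geometry

### 3.1 Observations and Smoothing

**Texts and states.** The vocabulary has $V\ge2$ ordinary tokens and a start token $\bot$. A *text* is $\bot$ followed by one or more ordinary tokens, with total length at most $T$. A public prompt counts as part of the text.

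The model has $L$ pre-norm blocks, each with softmax attention and a SiLU-gated MLP, without biases. Its residual stream is

$$z^0_t=E_{x_t},\qquad z^l_t=z_t^{l-1}+W_l\,\phi^l_t\quad(1\le l\le 2L),$$

where $\phi_t^l$ holds the concatenated head outputs or the MLP activations. RMSNorm maps $z$ to $g\odot z/\sqrt{\|z\|^2/d+\epsilon_0}$, with $0<\epsilon_0\le1$. The final state $h_t$ is the RMSNorm of $z_t^{2L}$, and the observation is

$$F(x)=\frac{\sum_t h_t}{\|\sum_t h_t\|}.$$

Attention is either causal throughout or bidirectional throughout. A *site* is a position together with its visible context: $(x_{1:t},t)$ in the causal case and $(x,t)$ in the bidirectional case. States depend only on sites, so we write $z_u^l$ and $h_u$. A site shared by several texts is counted once.

**Rotary attention.** Heads have dimension $2r\ge4$ and total dimension at most $d$. They form $G$ key/value groups. A head maps a normalized input $e$ to the query $q=(2r)^{-1/4}W_Qe$, the key $k=(2r)^{-1/4}W_Ke$ and the value $W_Ve$. Identify $\mathbb R^{2r}$ with $\mathbb C^r$, keeping the real inner product. The logit from position $t$ to position $s$ is $\langle R_{t-s}q_t,k_s\rangle$, where $R_t=\mathrm{diag}(e^{i\omega_pt})_{p\le r}$.

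For some $\kappa\in(0,1)$ we assume

$$1=\omega_1>\dots>\omega_r>0,\qquad \omega_{p+1}\ge(1-\kappa)\omega_p,\qquad \omega_r\le\frac1{5T},\tag{1}$$

and we put $N=\lceil\log(5T)/\log(1/\kappa)\rceil$. The usual frequencies $b^{-(p-1)/r}$ allow $\kappa=1-b^{-1/r}\le(\log b)/r$. The Llama-2 frequencies satisfy (1) with $N\le5$ for $T\le1700$.

**Smoothing.** Fix any checkpoint $\theta_0$ and $\sigma\in(0,1]$. Obtain $\theta$ by adding independent $\mathcal N(0,\sigma^2)$ noise to embedding entries and $\mathcal N(0,\sigma^2/d)$ noise to weight-matrix entries. Gains are unchanged. Zero weights, unit gains and $\sigma=1$ give Gaussian initialization. By conditioning, the model also covers any training procedure that ends by adding such noise.

**Boundedness.** Fix $\Lambda\ge2$ and $K,B\ge1$. Call $\theta$ *1-bounded* if:

- weight matrices have operator norm at most $\Lambda$, embeddings have norm at most $\Lambda\sqrt d$, and gains have modulus in $[1/\Lambda,\Lambda]$;
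- in the first block, all queries and keys have norm at most $K$, and all logits at offsets of modulus below $T$ lie in $[-B,B]$.

These conditions can be checked from the weights in polynomial time. Call $\theta$ *$J$-bounded* if, in addition, for every text and each of blocks $2,\dots,J$, at least half of the groups have a first head whose logits on that text lie in $[-B,B]$.

Our bounds use any number $\beta\ge1$ satisfying

$$\beta\ \ge\ L\log\frac\Lambda\sigma+B+\log(Vd)+N\log\frac{rK\Lambda\beta}{\sigma}.\tag{2}$$

**Standard scaling.** By this we mean that $d\to\infty$ with $V\le d^{O(1)}$, RoPE base $d\le b\le d^{O(1)}$ and $r\ge(\log d)^{1+\Omega(1)}$, while $r$, $d/G$, $L$, $\Lambda$, $K$, $B$ and $1/\sigma$ are at most polylogarithmic in $d$. Then $N=O(\log d/\log\log d)$, and one may take

$$\beta=O\big(L\log(\Lambda/\sigma)+B+\log d\big).$$

Even noise as small as $\sigma=d^{-O(1)}$ leaves $\beta$ polylogarithmic.

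### 3.2 Robust Linear Independence

Throughout, $c$ and $C$ denote positive absolute constants. A family of texts is *prefix-free* if no member is a proper prefix of another. An end delimiter ensures this.

**Theorem 1 (Robust independence).** *Assume (1) and (2). Let $n\ge T$, $m\ge1$ and $J=1+\lfloor\log_2m\rfloor$. Suppose that*

$$L\ge J,\qquad G\ge C\,nJ^2\beta .$$

*With probability at least $1-e^{-G/2}$, either $\theta$ is not $J$-bounded or the following holds. For every family of at most $m$ texts of total length at most $n$, prefix-free in the bidirectional case, and all real coefficients $\lambda$ on its sites,*

$$\Big\|\sum_u\lambda_uh_u\Big\|\ \ge\ e^{-CJ^2\beta}\,\|\lambda\|_2 .$$

The family and the coefficients may be chosen after seeing $\theta$. Texts may be arbitrarily repetitive or nearly identical. In the standard scaling the theorem allows $n=d/\mathrm{polylog}\,d$, whereas more than $d$ states are always dependent.

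Boundedness holds with high probability at Gaussian initialization in the standard scaling, for MLP width $O(d)$ and the lengths above. Gaussian tail bounds give $\Lambda=O(1)$, $K=O(r^{1/4})$ and $B=O(\sqrt{\log d})$. In a later block, each group violates the logit bound on a fixed text independently with probability at most $10^{-3}$. Half of them do so with probability at most $e^{-2G}$, which permits a union bound over texts.

**Proof roadmap.** Every frequency in $[-\pi,\pi]$ is close to a signed sum of $2N+2$ rotary frequencies. This yields a low-order differential operator in the first-block query and key that isolates one token at one position. A large derivative makes a small value unlikely, and independent groups make it exponentially unlikely. Each later attention block can test one more position of the context. A halving argument shows that $\log_2m$ such tests isolate a dominant term of any linear combination. Perturbed residual branches preserve the signal, up to a factor of order $\sigma/\Lambda$ each. Appendix A gives the proofs.

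### 3.3 Numerical Consequences and Limits

Separating single texts uses only the first step of this argument, and so needs only the checkable bounds.

**Corollary 2 (Mean-pooling margin).** *Assume (1), (2) and $G\ge CT\beta$. With probability at least $1-e^{-G/2}$, either $\theta$ is not 1-bounded, or $F$ is defined on all texts and*

$$\|F(x)-F(x')\|\ \ge\ \mathrm{dist}\big(F(x),\mathbb RF(x')\big)\ \ge\ e^{-C\beta}$$

*for all distinct texts $x,x'$, of equal or different lengths.*

Rounding each coordinate to $O(\beta)$ bits therefore preserves injectivity, and a residual below the margin certifies the text. In the standard scaling with $L\log(\Lambda/\sigma)+B=O(\log d)$, this means that $O(\log d)$ bits suffice up to length $d/\mathrm{polylog}\,d$.

No encoder can reach substantially longer texts. By the packing bound (7), any map of all texts into the unit sphere of $\mathbb R^d$ has margin at most $16V^{-(T-1)/(d-1)}$. An inverse-polynomial margin thus forces $T\log V=O(d\log d)$.

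**Corollary 3 (Centroids).** *Suppose that $\theta$ is $J$-bounded and the conclusion of Theorem 1 holds. Let $\mathcal Y\ne\mathcal Y'$ be nonempty sets whose union is prefix-free and has at most $m$ texts and $n$ tokens. Then the normalizations of $\sum_{x\in\mathcal Y}F(x)$ and $\sum_{x\in\mathcal Y'}F(x)$ are at distance at least $e^{-CJ^2\beta}$.*

Some encoders apply a linear head $W\in\mathbb R^{d'\times d}$ and release $WF(x)/\|WF(x)\|$. We treat $W$ as one more perturbed weight matrix, with $2\le d'\le d$.

**Corollary 4 (Exact rate with a linear head).** *Assume the hypotheses of Corollary 2. Fix a set $\mathcal C$ of at least two texts and draw $x$ uniformly from it. Let $\Delta$ be the distance from its released vector to the nearest released vector of another member. With probability at least $1-e^{-G/2}-2/d$, either $\theta$ is not 1-bounded or*

$$\Big|\log\frac1\Delta-\frac{\log|\mathcal C|}{d'-1}\Big|\le C\beta .$$

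When $\log|\mathcal C|\gg d'\beta$, the encoder attains the counting bound with the optimal leading constant.

## 4 Limitations and Privacy Implications

The results require many key/value groups, and the constants are not optimized. They give no numerical guarantee for the six models of Anonymous (2027), which have $G\le32$, or for an unperturbed checkpoint. We know no efficient test of $J$-boundedness for $J\ge2$, and we do not know whether the factor $J^2$ is necessary. The start token cannot simply be dropped, since all states of a constant text would then coincide. Our results therefore do not contain the earlier raw-token theorem.

Within the stated regime, an attack that fails on an accurately released embedding has not failed for lack of information. The same holds for centroids. We make no claim about efficient search, or about defences whose noise exceeds the margin.

## 5 Conclusion

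Under start-token, frequency, depth and boundedness assumptions, smoothed rotary Transformers in the standard scaling keep nearly $d$ tokens' worth of contextual states robustly independent. Averaging those states preserves the text at polylogarithmic precision, up to a length within polylogarithmic factors of the counting limit.

## A Proof of Robust Linear Independence

### A.1 Conventions and Gaussian Estimates

We choose constants $C_1\le C_2\le C_3$ in that order, and then the constant in the hypothesis $G\ge CnJ^2\beta$. Inside the lemmas, $C$ is independent of these choices. Since $\beta\ge\log d\ge\log G$, the hypothesis makes $\beta$ as large as we need. Also $T\le n\le d/2$, $N\le\beta$ and $J\le L\le2\beta$.

For bounded $\theta$, normalized states have norm at most $\Lambda\sqrt d$, and branch activations have norm at most $\Lambda^4d$. Hence residual states have norm at most $\bar R=3L\Lambda^5d\le e^{C\beta}$.

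"Except with probability $p$" means that the event on which $\theta$ is bounded and the claim fails has probability at most $p$. We never condition on boundedness as a whole. Each estimate uses only the bounds on variables already exposed or being integrated.

For a standard Gaussian $\gamma\in\mathbb R^j$ and any $\mu$, multiplying the maximum density by the volume of a ball gives

$$\Pr\big(\|\mu+\gamma\|\le\varepsilon\sqrt j\big)\le(2\varepsilon)^j.\tag{3}$$

In the first block, the normalized input, query and key depend only on the token $a$. We denote them by $e_a$, $q_a$ and $k_a$.

**Lemma A.1 (Fresh token coordinates).** *Except with probability $e^{-d}$, every embedding is at distance at least $c\sigma\sqrt d$ from the span of any $n-1$ or fewer others. Fix such embeddings, of norm at most $\Lambda\sqrt d$, together with a set of at most $n$ tokens and a first-block head. Given all the other queries, keys and values of this set, each of $q_a$, $k_a$ and $W_Ve_a$ is Gaussian with covariance at least $\tau^2I$, where $\tau=c\sigma^2\Lambda^{-2}r^{-1/4}$.*

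*Proof.* The span has codimension at least $d/2$. By (3), each distance bound fails with probability at most $e^{-2d}$ if $c$ is small. There are at most $(V+1)^n\le e^d$ such bounds.

After RMSNorm, $e_a$ has a component $e_a^\perp$ of norm at least $c\sigma\sqrt d/\Lambda^2$ orthogonal to the other inputs. A Gaussian matrix applied to $e_a^\perp$ is independent of its action on those inputs. This gives the covariance bound. □

**Lemma A.2 (Residual step).** *For fixed vectors $z,\phi$ and a perturbed matrix $W_l$,*

$$\Pr\Big(\|W_l\|\le\Lambda,\ \ \|z+W_l\phi\|<\frac{\sigma}{12\Lambda}\max(\|z\|,\|\phi\|)\Big)\le e^{-d}.$$

*Proof.* If $\|\phi\|\le\|z\|/(2\Lambda)$, the event is empty. Otherwise it implies $\|z+W_l\phi\|\le\sigma\|\phi\|/6$. This vector is Gaussian with covariance $\sigma^2\|\phi\|^2I/d$, so (3) gives probability at most $3^{-d}$. □

### A.2 Three Analytic Lemmas

**Lemma A.3 (Offset filter).** *Let $y\in\mathbb C^r$ satisfy $\min_p|y_p|\ge\varepsilon>0$. There is a homogeneous polynomial $P_y$ of degree $2N+2$ in the $2r$ real coordinates such that*

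$$P_y(R_ty)=\mathbf 1\{t=0\}\qquad\text{for all integers }|t|\le T.$$

*Its complex coefficients have total modulus at most $2(2/\varepsilon)^{2N+2}$.*

*Proof.* Take a number in $[0,\pi/2]$, and subtract $\omega_1=1$ if it is at least one. Then repeatedly subtract the largest frequency that does not exceed the remainder. By (1), each such step multiplies the remainder by at most $\kappa$. After at most $N$ steps, the remainder is at most $\max(\kappa^N,\omega_r)\le1/(5T)$.

Double this representation, choose its sign, and pad it with pairs $\omega_1-\omega_1$. Thus every number in $[-\pi,\pi]$ is within $2/(5T)$ of a signed sum of exactly $2N+2$ frequencies. For $|j|\le T$, let $\vartheta_j=2\pi j/(2T+1)+\eta_j$ be such a sum, with $|\eta_j|\le2/(5T)$.

If $\mathcal F$ is the unitary Fourier matrix, then

$$\Big(\frac{e^{i\vartheta_jt}}{\sqrt{2T+1}}\Big)_{|t|,|j|\le T}=\sum_{\nu\ge0}\frac1{\nu!}\,\mathrm{diag}(it)^\nu\,\mathcal F\,\mathrm{diag}(\eta_j)^\nu .$$

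This matrix is within $e^{2/5}-1<1/2$ of $\mathcal F$ in operator norm. Hence $\sum_ja_je^{i\vartheta_jt}=\mathbf 1\{t=0\}$ has a solution with $\|a\|_2\le2/\sqrt{2T+1}$, and so $\|a\|_1\le2$.

To each $\vartheta_j$ associate a product with one factor $\zeta_p/y_p$ for each term $+\omega_p$, and its conjugate for each term $-\omega_p$. At $\zeta=R_ty$ this product equals $e^{i\vartheta_jt}$. Let $P_y(\zeta)$ be the sum of these products with weights $a_j$. □

**Lemma A.4 (Sigmoid derivatives).** *Let $\mathsf s(y)=e^y/(1+e^y)$ and $\nu\ge1$. There is a set of at most $2\nu$ real numbers such that, for $0<\varepsilon\le1$ and every $y$ at distance at least $\varepsilon$ from this set,*

$$|\mathsf s^{(\nu)}(y)|\ge e^{-|y|}(\varepsilon/8)^\nu .$$

*Proof.* Put $w=e^y$. By induction, $\mathsf s^{(\nu)}(y)=w\,\Pi(w)/(1+w)^{\nu+1}$ for a polynomial $\Pi$ of degree below $\nu$ with $\Pi(0)=1$. Take the set of numbers $\pm\log|\zeta|$, over the roots $\zeta$ of $\Pi$.

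Since $|\mathsf s^{(\nu)}|$ is even, we may assume $w\le1$. Every root satisfies $|w-\zeta|\ge\big|w-|\zeta|\big|\ge\varepsilon|\zeta|/4$. Therefore $|\Pi(w)|\ge(\varepsilon/4)^{\nu-1}$, while the denominator is at most $2^{\nu+1}$. □

**Lemma A.5 (From derivatives to values).** *Let $X$ be Gaussian in $\mathbb R^D$, $D\ge3$, with covariance at least $\tau^2I$. Let $\Omega$ be a Borel subset of a ball of radius $K'\ge1$. Suppose that $f:\mathbb R^D\to\mathbb R$ is real analytic. Suppose also that, around each point of $\Omega$, it extends holomorphically to the complex ball of radius $\rho\le1$ with $|f|\le M$. Let $0<\delta\le M$ and $\nu\ge1$, and let $Q$ bound $D$, $K'$, $1/\tau$, $1/\rho$, $\nu$ and $\log(M/\delta)$. Then*

$$\Pr\Big(X\in\Omega,\ \ \max_{|\alpha|=\nu}|\partial^\alpha f(X)|\ge\delta,\ \ |f(X)|\le\delta Q^{-C\nu}\Big)\le10^{-3}.$$

*Proof.* Let $0<\varepsilon\le1/2$, and put $\delta^{(i)}=\delta\varepsilon^{2\nu-i}$. Draw independent uniform unit vectors $\xi_1,\dots,\xi_\nu$, and set $f_i=\partial_{\xi_i}\cdots\partial_{\xi_1}f$.

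Contracting a tensor with $\xi_i$ leaves an entry larger than $\varepsilon$ times its largest entry, except with probability $C\sqrt D\,\varepsilon$. To see this, take the inner product of $\xi_i$ with the fibre through that entry. Thus, outside an event of probability $C\nu\sqrt D\,\varepsilon$, a partial derivative of size $\delta$ implies $|f_\nu(X)|>\delta^{(\nu)}$. If also $|f(X)|\le\delta^{(0)}$, then for some $i<\nu$,

$$|f_i(X)|\le\delta^{(i)},\qquad|f_{i+1}(X)|>\delta^{(i+1)}.\tag{4}$$

Fix $i$, the directions, and a line parallel to $\xi_{i+1}$. Cover its intersection with $\Omega$ by $CK'/\rho$ intervals of length $\rho/4$. Suppose an interval contains a point of $\Omega$ satisfying (4). Cauchy's estimate gives $|f_{i+1}|\le M(2\nu/\rho)^\nu$ on the complex disc of radius $\rho/2$ around that point. By Jensen's formula, $f_{i+1}$ has at most

$$Z=\log_2\big(M(2\nu/\rho)^\nu/\delta^{(0)}\big)$$

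zeros in the interval. So $f_i$ has at most $Z+1$ monotone pieces there. On each piece, (4) holds on a set of length at most $2\delta^{(i)}/\delta^{(i+1)}=2\varepsilon$.

The conditional density of $X$ on the line is at most $1/\tau$. The total probability is therefore at most

$$C\nu\varepsilon\Big(\sqrt D+\frac{K'(Z+1)}{\rho\tau}\Big)\le CQ^6\varepsilon\log(1/\varepsilon).$$

Take $\varepsilon$ to be a sufficiently large negative power of $Q$. □

### A.3 Isolating Sites

Fix a family of total length at most $n$. A *pattern* $(u,S)$ consists of a site $u$ and a set $S$ of positions visible from it, including its own position. A site *matches* the pattern if it has the same position as $u$, and its context has the same token as that of $u$ at every position of $S$.

Set

$$\delta_1=e^{-C_1\beta},\qquad\delta_j=e^{-C_2j\beta}\ \ (2\le j\le J),\qquad A_j=e^{C_3J(2J-j)\beta}.$$

Since $\beta$ is large, all $A_j$ and $1/\delta_j$ are at most $e^{\beta^4}$.

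For a pattern with $|S|=j$, call a coefficient vector $\lambda$ *isolated* if $\lambda_u=1$, every other matching site has coefficient zero, and $\sum_{v\ne u}|\lambda_v|\le A_j$. Say that $\mathcal P_j$ *holds at sublayer $l$* if

$$\Big\|\sum_v\lambda_vz_v^l\Big\|\ge\delta_j$$

for every such family, pattern and isolated vector.

**Proposition A.6 (Isolation).** *Assume (1), (2), $J\le L$, $n\ge T$ and $G\ge CnJ^2\beta$. With probability at least $1-e^{-G/2}$, either $\theta$ is not $J$-bounded, or $\mathcal P_j$ holds at every sublayer $l\ge2j-1$ for every $j\le J$.*

The proof uses three lemmas.

**Lemma A.7 (Linear readout).** *Suppose that the norm bounds hold, and that $\mathcal P_1$ and $\mathcal P_j$ hold at sublayer $l$. Let $e_v$ be the image of $z_v^l$ under the next RMSNorm. Every pattern $(u,S)$ of size $j$ has a linear functional $\psi$ with*

$$\psi(e_u)=1,\qquad\|\psi\|\le\frac{e^{C\beta}}{\delta_j},\qquad|\psi(e_v)|\le\frac{e^{C\beta}}{\delta_1A_j}\quad\text{for all nonmatching }v.$$

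*Proof.* Consider the combinations of nonmatching states with coefficients of $\ell^1$ norm at most $A_j$. They form a symmetric compact convex set at distance at least $\delta_j$ from $z_u^l$. A separating hyperplane gives a unit functional $\psi_0$ with

$$\psi_0(z_u^l)\ge\delta_j+A_j\max_{v\text{ nonmatching}}|\psi_0(z_v^l)|.$$

Write $e_v=g\odot z_v^l/\rho_v$. Applying $\mathcal P_1$ to a single state gives $\delta_1/\sqrt d\le\rho_v\le\bar R+1$. Take $\psi(e)=\rho_u\psi_0(e/g)/\psi_0(z_u^l)$, with coordinatewise division. □

Below, $o_v$ denotes the output of the head under consideration at site $v$.

**Lemma A.8 (First block).** *Fix embeddings as in Lemma A.1 and an isolated vector for a pattern $(u,\{t\})$, where $u$ is not the causal start site. For one first-block head, $\|\sum_v\lambda_vo_v\|\ge e^{-C\beta}$ except with probability $1/e$.*

*Proof.* Put $\Gamma=rK\Lambda\beta/\sigma$, $\nu=2N+4$ and $\varepsilon=\Gamma^{-C}$, with $C$ large. Let $a$ be the token at $u$.

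A site $v$ at position $t'$ with token $a'$ gives the start token the attention weight

$$\alpha_v=\mathsf s(y_v),\qquad y_v=\langle R_{t'-1}q_{a'},k_\bot\rangle-\log Z_v.$$

Here $Z_v$ sums the exponentiated logits of the other visible positions, and does not involve $k_\bot$. The causal start site instead has $\alpha_v=1$. Let $f=\sum_v\lambda_v\alpha_v$, viewed as a function of $(q,k)=(q_a,k_\bot)$.

*Step 1: A nondegenerate base point.* By Lemma A.1, all $r$ complex coordinates of $q_a$ have modulus at least $\varepsilon$, except with probability $r\varepsilon/\tau$. Given the queries and the other keys, $y_u$ is then Gaussian with standard deviation at least $\tau\varepsilon$. It lies within $\varepsilon^2$ of the set in Lemma A.4 with probability at most $2\nu\varepsilon/\tau$. Boundedness gives $|y_u|\le2B+\log T$. Outside these events,

$$|\mathsf s^{(\nu)}(y_u)|\ge e^{-2B}T^{-1}(\varepsilon^2/8)^\nu\ge e^{-C\beta}.$$

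*Step 2: An isolating derivative.* At such a point $(q^\circ,k^\circ)$, define the homogeneous polynomial of degree $\nu$

$$\widetilde P(\zeta)=P_{R_{t-1}q^\circ}(\zeta)\Big(\frac{|\zeta_1|^2}{|q_1^\circ|^2}-\frac{|\zeta_2|^2}{|q_2^\circ|^2}\Big).$$

Let $\mathcal D$ differentiate in $q$ along $(q_1^\circ,0,\dots,0)$. It annihilates the weights of all sites whose token is not $a$. For a site with token $a$ at position $t'$,

$$\widetilde P(\partial_k)\,\alpha_v=\widetilde P(R_{t'-1}q)\,\mathsf s^{(\nu)}(y_v).$$

The second factor in $\widetilde P(R_{t'-1}q)$ vanishes at $q=q^\circ$ and has $\mathcal D$-derivative $2$. The first factor equals $\mathbf 1\{t'=t\}$ there. Since $\lambda$ is isolated,

$$\mathcal D\,\widetilde P(\partial_k)f\,(q^\circ,k^\circ)=2\,\mathsf s^{(\nu)}(y_u).\tag{5}$$

The coefficients of this operator have total modulus at most $CK(2/\varepsilon)^\nu\le e^{C\beta}$. Hence some partial derivative of $f$ of order $\nu+1$ has modulus at least $e^{-C\beta}$.

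*Step 3: From the derivative to the value.* Condition on the family's other queries and keys. Let $\Omega$ be the set of $(q,k)$ for which the first-block bounds hold on the family's tokens.

A complex displacement of norm at most $1/(4K)$ changes each logit by less than one. The real part of each softmax denominator is then at least $\cos1$ times the sum of the moduli of its terms. So $f$ is holomorphic there, with $|f|\le4A_1$.

Lemma A.5 applies with $Q=\Gamma^C$. Since $N\log\Gamma\le\beta$, it gives $|f|\ge e^{-C\beta}$, except with further probability $10^{-3}$.

*Step 4: The value vector.* The sum $\sum_v\lambda_vo_v$ equals $f\cdot W_Ve_\bot$ plus terms involving only the other values. By Lemma A.1, its norm is at least $\varepsilon|f|$, except with probability $\varepsilon/\tau$. The failure probabilities sum to less than $1/e$. □

**Lemma A.9 (One more position).** *Let $j<J$. Fix the first $j$ blocks, satisfying the norm bounds, with $\mathcal P_1$ and $\mathcal P_j$ holding at sublayer $2j$. Fix an isolated vector for a pattern of size $j+1$ at a site $u$, and a text $x$ of the family containing $u$. For one head of block $j+1$, the probability is at most $10^{-3}$ that its matrices have norm at most $\Lambda$, its logits on $x$ lie in $[-B,B]$, and*

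$$\Big\|\sum_v\lambda_vo_v\Big\|<\delta_j\delta_1^2e^{-C\beta}.$$

*Proof.* Write the pattern as $(u,S\cup\{s\})$, where $|S|=j$ and the position $t$ of $u$ lies in $S$. Let $u'$ be the site of $x$ at position $s$. Lemma A.7 gives a functional $\psi$ for $(u,S)$ and a functional $\psi'$ for $(u',\{s\})$.

Let $f$ be the first coordinate of $\sum_v\lambda_vo_v$, as a function of the head's three matrices. Let $\Omega$ be the set on which the stated norm and logit bounds hold.

*Step 1: Three directions.* At a point of $\Omega$, choose a unit vector $\zeta'\perp R_{t-s}q_u$ and put $\zeta=R_{s-t}\zeta'$. Consider the three rank-one matrix directions that change, at each site $v$,

- the query by $\psi(e_v)\zeta$;
- the key by $\psi'(e_v)\zeta'$;
- the first value coordinate by $\psi'(e_v)$.

The mixed third derivative of $f$ in these directions is

$$\sum_v\lambda_v\psi(e_v)\sum_{w,w'\text{ visible from }v}\psi'(e_w)\,\psi'(e_{w'})\,\chi_{vww'}.\tag{6}$$

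Here $\chi_{vww'}$ is the mixed derivative of the attention weight $\alpha_{vw}$, in $q_v$ along $\zeta$ and in $k_{w'}$ along $\zeta'$. Softmax has bounded first and second derivatives, and queries and keys have norm at most $\Lambda^2\sqrt d$. Thus $|\chi_{vww'}|\le e^{C\beta}$.

*Step 2: One term dominates.* The key derivative of $\alpha_{uu'}$ is $\alpha_{uu'}(1-\alpha_{uu'})\langle R_{t-s}q_u,\zeta'\rangle$. The inner product vanishes at our point and has query derivative one. So the term $(v,w,w')=(u,u',u')$ of (6) equals

$$\alpha_{uu'}(1-\alpha_{uu'})\ge\alpha_{uu'}\alpha_{uu}\ge e^{-4B}T^{-2}\ge e^{-4\beta}.$$

Every other nonzero term evaluates $\psi$ or $\psi'$ at a site that does not match its pattern. If $v=u$, then $w$ or $w'$ has a position other than $s$. If $v\ne u$ and $\lambda_v\ne0$, then either $v$ does not match $(u,S)$, or no site visible from $v$ matches $(u',\{s\})$.

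By Lemma A.7, these terms total at most

$$\frac{e^{C\beta}A_{j+1}}{A_j\,\delta_1^2\,\delta_j}\le\tfrac12e^{-4\beta},$$

provided $C_3$ is large enough in terms of $C_1$ and $C_2$.

*Step 3: From the derivative to the value.* The product of the norms of the three directions is at most $e^{C\beta}/(\delta_j\delta_1^2)$, and there are at most $3d^2$ variables. Hence, at every point of $\Omega$, some third partial derivative has modulus at least $\delta_j\delta_1^2e^{-C\beta}$.

Complex displacements of norm $(\Lambda d)^{-C}$ change each logit by less than one. As before, $f$ is holomorphic there, now with $|f|\le A_1e^{C\beta}$. Apply Lemma A.5 with $\nu=3$, $\tau=\sigma/\sqrt d$ and $Q=e^{C\beta}$. □

*Proof of Proposition A.6.* Expose the parameters in layer order, starting with embeddings as in Lemma A.1. Given the earlier layers, the first heads of the $G$ groups are independent. Fix a family, a pattern and an isolated vector.

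For a pattern of size one, Lemma A.8 shows that some head has $\|\sum_v\lambda_vo_v\|\ge e^{-C\beta}$, except with probability $e^{-G}$. If $u$ is the causal start site, it is the only site with token $\bot$. In that case Lemma A.1 gives $\|\sum_v\lambda_vz_v^0\|\ge c\sigma\sqrt d$ instead.

For a pattern of size $j+1$, suppose that $\mathcal P_1$ and $\mathcal P_j$ hold at sublayer $2j$. If $\theta$ is $J$-bounded and every head's sum is below the bound of Lemma A.9, then at least $G/2$ of the independent events in that lemma occur. This has probability at most $2^G10^{-3G/2}\le e^{-G}$.

Now apply Lemma A.2 at this sublayer and every later one, with $z=\sum_v\lambda_vz_v^{l-1}$ and $\phi=\sum_v\lambda_v\phi_v^l$. Both vectors are independent of the noise in $W_l$. The total loss is at most a factor $(12\Lambda/\sigma)^{2L}\le e^{C\beta}$.

Choose $C_1$ large, and then $C_2$ large in terms of $C_1$. For a pattern of any size $j$, we obtain $\|\sum_v\lambda_vz_v^l\|\ge2\delta_j$ at all $l\ge2j-1$, except with probability $e^{-G}+2Le^{-d}$.

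It remains to make this uniform. Concatenating texts shows that there are at most $(V+1)^n$ families. Each has at most $n2^n$ patterns. The isolated vectors of a pattern have a $(\delta_j/\bar R)$-net in $\ell^1$ with at most $(3A_j\bar R/\delta_j)^n$ points, and the bound $2\delta_j$ on the net gives $\delta_j$ everywhere.

The logarithm of the total count is $O(nJ^2\beta)$, which is at most $G/4$ by hypothesis. A union bound, applied at the first level $j$ that fails, completes the proof. □

### A.4 From Isolation to Independence

*Proof of Theorem 1.* Assume boundedness and the conclusion of Proposition A.6. Let $\|\lambda\|_\infty=1$ and put $\eta=\delta_J/(2n\bar R)$.

We maintain a pattern $(u,S)$ in which $u$ has the largest coefficient, in modulus, among the matching sites. Start with $|\lambda_u|=1$ and let $S$ contain only the position of $u$. At most $m$ sites match.

Suppose another matching site $v$ has $|\lambda_v|>\eta|\lambda_u|$. The contexts of $u$ and $v$ carry different tokens at some position $s\notin S$. This holds because they have equal length in the causal case, and because the family is prefix-free in the bidirectional case.

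The matching sites that agree with $u$ at $s$ are disjoint from those that agree with $v$ at $s$. Keep the smaller of these two sets, add $s$ to $S$, and let $u$ be a site of largest coefficient in the kept set. The number of matching sites at least halves, and $|\lambda_u|$ shrinks by at most the factor $\eta$.

This process stops after at most $\lfloor\log_2m\rfloor$ steps. Then $|S|\le J$, $|\lambda_u|\ge\eta^J$, and every other matching site has $|\lambda_v|\le\eta|\lambda_u|$.

Set those other coefficients to zero and divide by $\lambda_u$. The resulting vector is isolated, because $n\eta^{-J}\le A_J$ when $C_3$ is large. Restoring the deleted terms gives

$$\Big\|\sum_v\lambda_vz_v^{2L}\Big\|\ge|\lambda_u|\,(\delta_J-n\bar R\eta)\ge\tfrac12\eta^J\delta_J\ge e^{-CJ^2\beta}.$$

Finally, $h_v=g\odot z_v^{2L}/\rho_v$ with $0<\rho_v\le\bar R+1$. Apply the bound, by homogeneity, to the coefficients $\lambda_v/\rho_v$. The gains, the factors $\rho_v$ and the passage to $\|\lambda\|_2$ together cost at most $\Lambda(\bar R+1)\sqrt n\le e^{C\beta}$. □

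### A.5 Pooled Observations

*Proof of Corollary 2.* Apply Proposition A.6 with $J=1$ and $n=2T$. Write $H(x)=\sum_th_t$.

Let $x\ne x'$, with $x$ at least as long as $x'$. At some position $t$, the text $x'$ has a different token from $x$, or has already ended. Let $u$ be the site of $x$ at that position. No other site of either text matches $(u,\{t\})$. Lemma A.7 therefore gives a functional with

$$\|\psi\|\le e^{C\beta},\qquad\psi(H(x))\ge\tfrac12,\qquad|\psi(H(x'))|\le e^{C\beta}/A_1,$$

where $C$ does not depend on $C_3$.

The same construction for a single text shows that every pooled sum has norm at least $e^{-C\beta}$. Also $\|H(x)\|\le T\Lambda\sqrt d$. For large $C_3$, it follows that

$$\psi\big(F(x)-aF(x')\big)\ge\frac1{4T\Lambda\sqrt d}\qquad\text{for all }|a|\le1.$$

The nearest point to $F(x)$ on the line $\mathbb RF(x')$ has $|a|\le1$. Divide by $\|\psi\|$. The distance from one unit vector to the line through another is symmetric, so the order of $x$ and $x'$ is immaterial. □

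*Proof of Corollary 3.* Both sums are positive combinations of states, so they are nonzero by Theorem 1. Choose a text $x$ in exactly one of the two sets. Its last site belongs to no other text of the union. In the difference of the normalized sums, that site has a coefficient of modulus at least $1/(mT\Lambda\sqrt d)$. Apply Theorem 1. □

*Proof of Corollary 4.* First consider an $\varepsilon$-separated subset of the unit sphere in $\mathbb R^{d'}$, with $\varepsilon\le2$. Balls of radius $\varepsilon/2$ around its points are disjoint and lie in the shell with radii $1\pm\varepsilon/2$. Comparing volumes bounds its size by

$$2d'(1+2/\varepsilon)^{d'-1}\le(16/\varepsilon)^{d'-1}.\tag{7}$$

Hence at most a fraction $1/d$ of the candidates have $\Delta\ge16d\,|\mathcal C|^{-1/(d'-1)}$.

For the other direction, condition on a backbone satisfying the separation bound of Corollary 2, with margin $\delta=e^{-C\beta}$. Fix $x\ne x'$. Given $WF(x)$, the vector $WF(x')$ is Gaussian with covariance a multiple of the identity that is at least $\sigma^2\delta^2I/d$.

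If $\|W\|\le\Lambda$ and the released vectors are within $\varepsilon$, then the component of $WF(x')$ orthogonal to $WF(x)$ has norm at most $\Lambda\varepsilon$. By (3), this has probability at most $\big(2\Lambda\varepsilon\sqrt d/(\sigma\delta)\big)^{d'-1}$. Take

$$\varepsilon=\frac{\sigma\delta}{2\Lambda d^{3/2}}\,|\mathcal C|^{-1/(d'-1)}.$$

Summing over $x'\in\mathcal C$ gives probability at most $1/d$. The two bounds on $\Delta$ prove the claim. □
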